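\documentclass[12pt]{article}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ind}{\xrightarrow{\mathrm{d}}}

\title{Limits on the jump intensity under small noise asymptotics,\\ and their attainment by lattice jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large the jump intensity $\lambda$ may be when a stochastic differential equation with Wiener and compound Poisson noise of size $\eps$ is observed at $n$ equidistant times. We assume smooth nondegenerate coefficients, jumps with all moments, $\eps\lambda\to0$ and $\lambda\ge n^{1+\delta}$. The unobserved jump times act as a second diffusion. For every jump law and $\lambda=o(n^{5/2})$, we prove a local minimax bound in which the squared diffusion coefficient $b^2$ is replaced by $b^2+\lambda m_2g^2/(12n^2)$. Here $m_2$ is the second moment of a jump and $g$ is the Lie bracket of the drift and jump coefficients. Suppose that $g$ does not vanish along the limiting path. Then the diffusion parameter cannot be estimated at rate $\sqrt n$ unless $\lambda=O(n^2)$, nor consistently unless $\lambda=o(n^{5/2})$. For a known jump part with integer sizes, and under an identifiability condition, an adaptive Bayes estimator attains the minimax bound, so both limits are sharp. For a fixed law with incommensurable jump sizes, consistency already fails when $\lambda\ge n^{2+\delta}$. Every number $\ell/(\ell-1)$, $\ell=2,3,\dots$, is the critical exponent of some jump law.
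\end{abstract}

\noindent{\it Key words:} Jump-diffusion; small noise; minimax lower bound; adaptive Bayes estimator; Diophantine approximation.\\
{\it MSC2020:} Primary 62M05; Secondary 62C20, 62F12, 62F15.

\section{Introduction}
Let $(X_t)_{t\in[0,1]}$ be the solution of
\begin{equation}\label{sde}
dX_t=a(X_t,\mu)\,dt+\eps b(X_t,\sigma)\,dW_t+\eps c(X_{t-})\,dJ_t,\qquad X_0=x_0 .
\end{equation}
Here $W$ is a Wiener process and $J$ is an independent compound Poisson process with intensity $\lambda$ and jump law $F$. The parameter $\theta=(\sigma,\mu)$ lies in the closure of $\Theta_1\times\Theta_2$, where $\Theta_i\subset\R^{d_i}$ is bounded, open and convex. Its true value $\theta_0=(\sigma_0,\mu_0)$ is an interior point. The data are $X_{t_k}$, $t_k=k/n$, $0\le k\le n$.

Suzuki, Wakamatsu and Shimizu \cite{SWS} study adaptive Bayes estimators in this model, with a further parameter $\alpha$ in $c$ and $F$. They obtain asymptotic normality at the rates $\sqrt n$, $\eps^{-1}$ and $\sqrt\lambda$, and the covariance for $(\sigma,\mu)$ is that of the model without jumps. Their conditions imply
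\[
\eps\lambda\to0,\qquad \lambda^2/n\to0,\qquad 1/(n\eps^2)=O(1).
\]
The first condition keeps the path near the solution of $\dot x=a(x,\mu_0)$, and we retain it. Given the first, each of the other two forces $\lambda=o(\sqrt n)$. We drop these two and determine how far $\lambda$ can be raised for the most favourable jump law.

The obstruction is easy to see when $a=-\mu x$, $b=\sigma$ and $c=1$. A jump $V$ at time $\tau\in(t_{k-1},t_k]$ contributes $\eps Ve^{-\mu(t_k-\tau)}$ to $X_{t_k}$. Even if $V$ is known, the unknown $\tau$ leaves a variance of about $\eps^2V^2\mu^2/(12n^2)$. An interval contains about $\lambda/n$ jumps, so this variance is comparable with the Brownian variance $\eps^2\sigma^2/n$ when $\lambda\asymp n^2$. In general the role of $\mu$ is played by the bracket $g=c\,\partial_xa-a\,\partial_xc$.

We work with smooth nondegenerate coefficients, jumps with all moments, and $\lambda\ge n^{1+\delta}$. When $g$ does not vanish along the limiting path, the results are as follows.
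\begin{itemize}
\item For every jump law, the covariance of \cite{SWS} is unattainable in the local minimax sense unless $\lambda=o(n^2)$. Consistent estimation of $\sigma$ requires $\lambda=o(n^{5/2})$. This is true even if the jump sizes in each interval are disclosed (Theorem \ref{T1}).
\item Let the jumps be integer valued, let $c$ and $\lambda\int z^2F(dz)$ be known, and assume identifiability. Then an adaptive Bayes estimator attains our minimax bound, constants included, for $\lambda=o(n^{5/2})$ (Theorem \ref{T2}). In particular it has the covariance of \cite{SWS} for $\lambda=o(n^2)$, although no sampling interval is free of jumps.
\item A fixed jump law can pass the exponent $2$ only if its sizes are rational multiples of one number (Theorem \ref{T3}). For jumps of sizes $1$ and $\sqrt2$ in unknown proportion, with $c$ and $\lambda$ known and under identifiability, all three rates of \cite{SWS} are attained for $\lambda\le n^{2-\delta}$ (Section \ref{ex3}).
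\end{itemize}

Threshold contrasts for ergodic jump-diffusions go back to Shimizu and Yoshida \cite{SY}. Their Bayesian theory is due to Ogihara and Yoshida \cite{OY}, building on Yoshida \cite{Y}. Kobayashi and Shimizu \cite{KS} introduced the small noise scheme with $\lambda\to\infty$, also under $\lambda^2/n\to0$. A\"it-Sahalia and Jacod \cite{AJ} computed the Fisher information of a fixed L\'evy process at high frequency, and Jacod and Rei\ss{} \cite{JR} found minimax rates for volatility under a fixed bound on jump activity. Duval and Hoffmann \cite{DH} allow many jumps per interval for a lattice compound Poisson process without drift or diffusion. Cl\'ement, Delattre and Gloter \cite{CDG} showed that the position of a jump within its interval affects the information on its size. We know of no published bound on the information about $(\sigma,\mu)$ in \eqref{sde} that accounts for the jump times when $\lambda/n\to\infty$.

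Several of our tools are borrowed. Mariucci \cite{M} removed integer jumps by rounding, for additive processes whose intensity is bounded in $L^2$. Replacing the Euler step by the flow, or by a finer approximation of it, follows Gloter and S\o rensen \cite{GS} and Guy, Lar\'edo and Vergu \cite{GLV}. That noncommuting vector fields prevent increments of the noise from determining the solution is the observation of Clark and Cameron \cite{CC}. The order of the Bayes steps is that of \cite{SWS}.

Section 2 fixes notation and assumptions. Section 3 states the theorems and gives examples, and Section 4 evaluates the bound for an Ornstein--Uhlenbeck process. The lemmas are collected in Section 5, and all proofs are in Section 6.

\section{Assumptions and notations}
\subsection{Notations}
Limits are taken as $n\to\infty$. The quantities $\eps$, $\lambda$ and $F$ may depend on $n$.
\begin{itemize}
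\item The path $(x_t)$ solves $\dot x_t=a(x_t,\mu_0)$ and starts at $x_0$. We put
\[
g=c\,\partial_xa-a\,\partial_xc,\qquad A=a/c,\qquad B=b/c,\qquad G=g/c .
\]
We write $A_k(\mu)=A(X_{t_{k-1}},\mu)$, and similarly $B_k(\sigma)$ and $G_k(\mu)$.
\item We put $h=1/n$, $\kappa=\lambda/n$, $m_2=\int z^2F(dz)$ and
\[
q=\frac{\lambda m_2}{12n^2},\qquad \omega=\sqrt{\frac{1+q}{n}},\qquad r_1=\frac{1+q}{\sqrt n},\qquad r_2=\eps\sqrt{1+q}.
\]
The matrix $R$ acts by $R(u_1,u_2)=(r_1u_1,r_2u_2)$.
\item The $N_k$ jumps of $J$ in $(t_{k-1},t_k]$ are listed in random order, with sizes $V_{k,i}$. Given the array $\mathbf V=(V_{k,i})$, their times are independent and uniform. We put $S_k=\sum_iV_{k,i}$ and $Q_k=\sum_iV_{k,i}^2$.
\item $P^X_\theta$ is the law of the data, and $P_\theta$ is the joint law of the data and $\mathbf V$. We write $\|P-P'\|=\sup_E|P(E)-P'(E)|$ and $d_H(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$.
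\item Let $\Lambda(x)=\int_0^xdy/c(y)$ and $\mathsf A(\Lambda(x),\mu)=A(x,\mu)$. We define $s(x,x',\mu)$ as the number $s$ for which
\begin{equation}\label{flow}
dy_u=\{\mathsf A(y_u,\mu)+\eps s/h\}\,du,\qquad y_0=\Lambda(x),\quad y_h=\Lambda(x')
\end{equation}
has a solution (see Lemma \ref{Lflow}). We put $s_k(\mu)=s(X_{t_{k-1}},X_{t_k},\mu)$. This is the total jump that would explain the $k$th step if it were spread evenly over the interval.
\item The symbols $\lesssim$, $O(\cdot)$, $C$ and $c_0>0$ refer to constants that do not depend on $n$, $k$, the state or $\theta$. ``With high probability'' means with probability tending to one. We write $y^{\otimes2}=yy^\top$.
\end{itemize}

\subsection{Assumptions}
The first three conditions are in force throughout.
\begin{itemize}
\item[\bf A1.] The functions $a,b,c$ and their derivatives up to order four are bounded and continuous, and $\inf b>0$, $\inf c>0$.
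\item[\bf A2.] $\inf_nm_2>0$, and $\sup_n\int|z|^pF(dz)<\infty$ for every $p\ge1$.
\item[\bf A3.] $\eps\lambda\to0$, and $\lambda\ge n^{1+\delta_0}$ for some $\delta_0>0$.
\end{itemize}
The remaining ones are imposed where stated.
\begin{itemize}
\item[\bf A4.] $g(x_t,\mu_0)\ne0$ for all $t\in[0,1]$.
\item[\bf A5.] $q/(1+q)\to w\in[0,1]$, and A4 holds if $w=1$.
\end{itemize}
Under A5, put $v(x)=(1-w)B(x,\sigma_0)^2+wG(x,\mu_0)^2$ and $I=\operatorname{diag}(I_1,I_2)$, where
\[
I_1=\frac12\int_0^1\frac{\{\partial_\sigma B^2(x_t,\sigma_0)\}^{\otimes2}}{v(x_t)^2}\,dt,\qquad
I_2=\int_0^1\frac{\{\partial_\mu A(x_t,\mu_0)\}^{\otimes2}}{v(x_t)}\,dt .
\]
\begin{itemize}
\item[\bf A6.] There is $\chi>0$ such that, for all $\sigma$, $\mu$ and all $m\in\R$,
\begin{align*}
\int_0^1\{B^2(x_t,\sigma)-B^2(x_t,\sigma_0)\}^2dt&\ge\chi|\sigma-\sigma_0|^2,\\
\int_0^1\{A(x_t,\mu)-A(x_t,\mu_0)-m\}^2dt&\ge\chi|\mu-\mu_0|^2 .
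\end{align*}
\item[\bf A7.] There are a known set $\Gamma\subset\R$ and a known $\gamma\in(0,1]$, both allowed to depend on $n$, with the following properties. Distinct points of $\Gamma-\Gamma$ are at distance at least $\gamma$. For some $\delta_1>0$ and all large $n$, $\gamma\ge n^{\delta_1}\omega$. Finally, $\sum_k\dist(S_k,\Gamma)^2=o_p(\omega^2)$.
\end{itemize}

\begin{rem}
A6 and A7 are used only to construct an estimator. A6 makes $I$ positive definite. The constant $m$ in it excludes a free drift component proportional to $c$, which could be confused with a shift of all the $S_k$. A7 implies $\lambda=o(n^3)$. We treat $c$ as known. This strengthens the lower bounds, but it is a restriction in Theorem \ref{T2}.
\end{rem}

\section{Main results}
\subsection{Main theorems}
A loss function means a bounded continuous $L\ge0$ whose sublevel sets are convex and symmetric. The first theorem holds for every jump law satisfying A2.

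\begin{thm}\label{T1}
Suppose A1--A3.
\begin{itemize}
\item[(i)] Suppose A5, $\lambda=o(n^{5/2})$ and that $I$ is positive definite. For every loss function $L$ and all estimators $\bar\theta_n$ based on the data and $\mathbf V$,
\begin{equation}\label{lam}
\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|u|\le M}\E_{\theta_0+Ru}\,L\big(R^{-1}(\bar\theta_n-\theta_0)-u\big)\ge\int L\,d\mathcal N(0,I^{-1}).
\end{equation}
Under A5, $\lambda=o(n^3)$ and positive definiteness of $I_2$, the same bound holds for $\mu$ alone, with $r_2,I_2$ in place of $R,I$.
\item[(ii)] Suppose A4, with no upper bound on $\lambda$. Then, uniformly in $\sigma$,
\[
\|P_{\sigma,\mu_0}-P_{\sigma_0,\mu_0}\|\le C|\sigma-\sigma_0|\,\frac{n^{5/2}}{\lambda}+o(1).
\]
Hence no estimator of $\sigma$ has rate $\sqrt n$ uniformly near $\sigma_0$ unless $\lambda=O(n^2)$. None is consistent on a neighbourhood of $\sigma_0$ unless $\lambda=o(n^{5/2})$.
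\end{itemize}
\end{thm}

\begin{rem}
If $q\to q_\infty<\infty$, the information at the rates $(\sqrt n,\eps^{-1})$ has the blocks
\[
\frac12\int_0^1\frac{(\partial_\sigma b^2)^{\otimes2}}{(b^2+q_\infty g^2)^2}(x_t,\theta_0)\,dt,\qquad
\int_0^1\frac{(\partial_\mu a)^{\otimes2}}{b^2+q_\infty g^2}(x_t,\theta_0)\,dt .
\]
For $q_\infty=0$ these are the matrices of \cite{KS,SWS}. If those are positive definite and A4 holds, both blocks are strictly smaller for $q_\infty>0$.
\end{rem}

Next we construct the estimator. With high probability every interval contains jumps, so we subtract the jumps rather than discard intervals. Put $\eta=\gamma/\log n$ and
\[
\mathcal M=\Big\{\mu\in\overline\Theta_2:\ \max_k\dist(s_k(\mu),\Gamma)\le\eta,\quad \max_{j,k}|s_j(\mu)-s_k(\mu)|\le n\eta\Big\}.
\]
Let $\check\mu$ be the lexicographically smallest point of this compact set, or a fixed point of $\Theta_2$ if the set is empty. Let $\widehat S_k$ and $S_k^*$ be the points of $\Gamma$ nearest to $s_k(\check\mu)$ and to $S_k$, with ties broken downwards. Let $\widehat q\ge0$ be a statistic such that
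\begin{equation}\label{qhat}
\widehat q-q=o_p(r_1).
\end{equation}
If $\lambda m_2$ is known, take $\widehat q=q$. With $Y_k(\mu)=\sqrt n\{s_k(\mu)-\widehat S_k\}$, define
\begin{align*}
\Psi^{(0)}(\mu)&=-\frac12\sum_k\frac{Y_k(\mu)^2}{1+\widehat q},\\
\Psi^{(1)}(\sigma,\mu)&=-\frac12\sum_k\Big\{\frac{Y_k(\mu)^2}{\Sigma_k(\sigma)}+\log\Sigma_k(\sigma)\Big\},\qquad
\Sigma_k(\sigma)=B_k(\sigma)^2+\widehat q\,G_k(\widehat\mu^{(0)})^2 .
\end{align*}
Fix continuous positive prior densities on $\overline\Theta_1$ and $\overline\Theta_2$. The posterior mean for a contrast $\Psi$ and prior $\pi$ is $\int\vartheta e^{\Psi(\vartheta)}\pi(\vartheta)d\vartheta\big/\int e^{\Psi(\vartheta)}\pi(\vartheta)d\vartheta$. Let $\widehat\mu^{(0)}$, $\widehat\sigma$ and $\widehat\mu$ be, in this order, the posterior means for
\[
\Psi^{(0)},\qquad \Psi^{(1)}(\cdot,\widehat\mu^{(0)}),\qquad \Psi^{(1)}(\widehat\sigma,\cdot),
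\]
and put $\widehat\theta=(\widehat\sigma,\widehat\mu)$.

\begin{thm}\label{T2}
Suppose A1--A3, A5--A7 and \eqref{qhat}. With high probability $\widehat S_k=S_k^*$ for all $k$, and
\[
r_2^{-1}(\widehat\mu-\mu_0)\ind\mathcal N(0,I_2^{-1}).
\]
If moreover $\lambda=o(n^{5/2})$, then
\[
R^{-1}(\widehat\theta-\theta_0)\ind\mathcal N(0,I^{-1}).
\]
In each case the corresponding bound of Theorem \ref{T1}(i) is attained. The normalized error is asymptotically independent of every function of $\mathbf V$ that converges in law.
\end{thm}

The last theorem shows that some arithmetic condition on the jumps is needed.

\begin{thm}\label{T3}
Suppose A1--A4, let $F$ not depend on $n$, and let $\delta>0$. Put $\mathcal D_n=\sup_\sigma\|P^X_{\sigma,\mu_0}-P^X_{\sigma_0,\mu_0}\|$.
\begin{itemize}
\item[(i)] If $F(z\mathbb Q)<1$ for every $z\ne0$ and $\lambda\ge n^{2+\delta}$, then $\liminf\mathcal D_n=0$.
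\item[(ii)] Let $\ell\ge2$ be an integer and $\xi=2^{1/\ell}$. If $F$ has support $\{1,\xi,\dots,\xi^{\ell-1}\}$ and $\lambda\ge n^{\ell/(\ell-1)+\delta}$, then $\mathcal D_n\to0$.
\end{itemize}
In both cases no estimator is consistent at two different values of $\sigma$.
\end{thm}

\begin{rem}
Part (i) covers every fixed law with a density. We do not claim that the exponent $2$ is attained by such laws. The range $\lambda\le n$ is not treated in this paper.
\end{rem}

\subsection{Examples}
In this section we assume A1--A3, A5 and A6, and we verify A7 and \eqref{qhat}.

\subsubsection{Integer-valued jumps}\label{ex1}
If $F(\mathbb Z)=1$, then A7 holds with $\Gamma=\mathbb Z$ and $\gamma=1$ whenever $\lambda\le n^{3-\delta}$. Let $\lambda m_2$ be known and suppose A4. By Theorems \ref{T1} and \ref{T2}, the optimal errors have the following orders.
\begin{center}
\begin{tabular}{lcc}
\hline
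intensity & $\sigma$ & $\mu$\\ \hline
$\lambda=O(n^2)$ & $n^{-1/2}$ & $\eps$\\
$n^2\ll\lambda\ll n^{5/2}$ & $\lambda/n^{5/2}$ & $\eps\sqrt\lambda/n$\\
$n^{5/2}\lesssim\lambda\le n^{3-\delta}$ & no consistent estimator & $\eps\sqrt\lambda/n$\\ \hline
\end{tabular}
\end{center}
Knowledge of $\lambda m_2$ can often be avoided. If all jumps equal one, the positive part of $\sum_k\widehat S_k/(12n^2)$ estimates $q$ with error $O_p(\sqrt q/n)=o_p(r_1)$. For an unknown integer law, $\sum_k(\widehat S_k-n^{-1}\sum_j\widehat S_j)^2/(12n^2)$ has error $O_p(q/\sqrt n)$. This gives \eqref{qhat} when $\lambda=o(n^2)$, and the estimator then uses neither $\lambda$ nor $F$.

\subsubsection{Concentrated normal, gamma and inverse Gaussian jumps}
Let $F$ belong to one of these three families, which are the examples of \cite{SWS}. Suppose it has mean one and variance $o(1/(n\lambda))$. Then $\E\sum_k(S_k-N_k)^2=o(1/n)$, so A7 again holds with $\Gamma=\mathbb Z$ for $\lambda\le n^{3-\delta}$. Take $\widehat q=q$. Thus Theorem \ref{T1} is also sharp among jump densities, if they may depend on $n$.

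\subsubsection{Incommensurable jumps}\label{ex3}
Let $F=\sum_{j=0}^{\ell-1}p_j\delta_{\xi^j}$ with $\xi=2^{1/\ell}$ and known $p_j>0$. Let $\lambda\le n^{\ell/(\ell-1)-\delta}$ be known. Put $K=n^{\delta/4}\sqrt\kappa$ and
\[
\Gamma=\Big\{\sum_jn_j\xi^j:\ n_j\in\mathbb Z,\ |n_j-\kappa p_j|\le K\Big\}.
\]
By Poisson concentration, all $S_k$ lie in $\Gamma$ with high probability. Two distinct points of $\Gamma-\Gamma$ differ by a nonzero algebraic integer whose conjugates are $O(K)$. Its norm has modulus at least one, so we may take $\gamma=c_0K^{1-\ell}\gtrsim n^{-1/2+\delta/4}$. Since $\omega\sim n^{-1/2}$, A7 holds. Under A4, Theorem \ref{T3}(ii) now shows that the critical exponent is exactly $\ell/(\ell-1)$. Below it $\sigma$ is estimated efficiently at rate $\sqrt n$, and above it not even consistently.

For $\ell=2$ the weights may be unknown. Let $F=(1-\alpha)\delta_1+\alpha\delta_{\sqrt2}$ with $\alpha\in(0,1)$, and take
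\[
\Gamma=\{n_0+n_1\sqrt2:\ n_0,n_1\in\mathbb Z,\ |n_0+n_1-\kappa|\le K\}.
\]
If $|j_0+j_1|\le4K$ and $|j_0+j_1\sqrt2|\le1$, then $j_0,j_1=O(K)$. Hence the norm argument again gives $\gamma=c_0/K$. As $\sqrt2$ is irrational, $\widehat S_k$ determines the number of jumps of each size in the $k$th interval, with high probability. We can therefore use $\widehat q=\sum_kQ_k/(12n^2)$, whose error is $O_p(\sqrt q/n)$, and the binomial posterior mean $\widehat\alpha$ under a uniform prior. For $\lambda\le n^{2-\delta}$, Theorem \ref{T2} gives
\[
\big(\sqrt n(\widehat\sigma-\sigma_0),\ \eps^{-1}(\widehat\mu-\mu_0),\ \sqrt\lambda(\widehat\alpha-\alpha)\big)\ind
\mathcal N\big(0,\operatorname{diag}(I_1^{-1},I_2^{-1},\alpha(1-\alpha))\big),
\]
with $w=0$. This is the three-rate limit theorem of \cite{SWS} for this jump law.

\section{Numerical illustration}
Take $a=-\mu x$, $b=\sigma$, $c=1$ and $x_0=1$, as in the simulations of \cite{SWS}, but with unit jumps. Let both parameters range over compact subsets of $(0,\infty)$. With high probability, uniformly in $\theta$, the path stays in a fixed compact interval. We may therefore modify $a$ outside it so that A1 holds. Since $g=-\mu$ and $x_t=e^{-\mu_0t}$, A4 and A6 hold. Under A3 and $\lambda=o(n^{5/2})$, the optimal asymptotic variances for $\sigma$ and $\mu$ are
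\[
\frac{(\sigma_0^2+q\mu_0^2)^2}{2n\sigma_0^2}\qquad\text{and}\qquad
\eps^2(\sigma_0^2+q\mu_0^2)\frac{2\mu_0}{1-e^{-2\mu_0}} .
\]
The table evaluates these formulas at $(\sigma_0,\mu_0)=(2,1)$. It is not a simulation.
\begin{center}
\begin{tabular}{lccccc}
\hline
$\lim\lambda/n^2$ & 0 & 1 & 12 & 48 & 480\\ \hline
limiting s.d.\ of $\sqrt n(\widehat\sigma-\sigma_0)$ & 1.41 & 1.44 & 1.77 & 2.83 & 15.56\\
limiting s.d.\ of $\eps^{-1}(\widehat\mu-\mu_0)$ & 3.04 & 3.07 & 3.40 & 4.30 & 10.09\\ \hline
\end{tabular}
\end{center}

\section{Lemmas}
Recall that A1--A3 are assumed. The first two lemmas prepare a Gaussian approximation.

\begin{Lemma}\label{Lflow}
The function $T=\eps s(x,x',\mu)$ is well defined and is an increasing bijection of $\R$ in $x'$. Moreover
\begin{gather*}
c(x')\,\partial_{x'}T=1+O(h),\qquad \partial_{x'}^2T=O(1),\\
\partial_\mu\log\partial_{x'}T=O(h),\qquad \partial_\mu T=-h\{\partial_\mu A(x,\mu)+O(|x'-x|)\}.
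\end{gather*}
\end{Lemma}

\begin{Lemma}\label{Llind}
Let $Z\sim\mathcal N(0,1)$ and $U_1,\dots,U_N$ be independent, with $U_i$ uniform on $[-\rho_i,\rho_i]$. If $\rho=\max_i\rho_i\le\varsigma/2$, then the Hellinger distance between the law of $\varsigma Z+\sum_iU_i$ and $\mathcal N(0,\varsigma^2+\sum_i\rho_i^2/3)$ is at most $C\rho^2/\varsigma^2$. The constant $C$ is absolute.
\end{Lemma}

Let $Z_1,\dots,Z_n$ be independent standard normal variables, independent of $\mathbf V$. Let $\widetilde P_\theta$ be the law of $((X_{t_k})_k,\mathbf V)$ when $X_{t_0}=x_0$ and $X_{t_k}$ is defined recursively by
\begin{equation}\label{gauss}
s_k(\mu)=S_k+\sqrt h\,\Big\{B_k(\sigma)^2+\frac{Q_k}{12n}G_k(\mu)^2\Big\}^{1/2}Z_k .
\end{equation}

\begin{Lemma}\label{Lgauss}
\begin{itemize}
\item[(1)] If $\lambda=o(n^3)$, then $\sup_\theta\|P_\theta-\widetilde P_\theta\|\to0$.
\item[(2)] With no upper bound on $\lambda$, let $\lambda'\le\lambda$ satisfy $n^{1+\delta'}\le\lambda'=o(n^3)$ for some $\delta'>0$. Split $J=J'+J''$ into independent compound Poisson processes with jump law $F$ and intensities $\lambda'$ and $\lambda-\lambda'$. Compute $\mathbf V,S_k,Q_k$ from $J'$. Add the path of $J''$ to the data, and add $\eps\,dJ''_{t_{k-1}+u}$ to the right side of \eqref{flow} in the definition of $s_k$. Then the conclusion of (1) holds for the resulting laws.
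\end{itemize}
\end{Lemma}

The next three lemmas are used for Theorems \ref{T1}(i) and \ref{T2}. Under $\widetilde P_{\theta_0}$, define $\Delta=(\Delta_1,\Delta_2)$ by
\[
\Delta_1=\frac1{\sqrt n}\sum_k\frac{\partial_\sigma B^2(x_{t_{k-1}},\sigma_0)}{2v(x_{t_{k-1}})}(Z_k^2-1),\qquad
\Delta_2=\frac1{\sqrt n}\sum_k\frac{\partial_\mu A(x_{t_{k-1}},\mu_0)}{v(x_{t_{k-1}})^{1/2}}Z_k .
\]

\begin{Lemma}\label{Llan}
Suppose A5, and let $u=(u_1,u_2)$ be a bounded sequence. Suppose either $\lambda=o(n^{5/2})$, or $\lambda=o(n^3)$ and $u_1=0$. Under $\widetilde P_{\theta_0}$ we have $\Delta\ind\mathcal N(0,I)$ and
\[
\log\frac{d\widetilde P_{\theta_0+Ru}}{d\widetilde P_{\theta_0}}=u^\top\Delta-\tfrac12u^\top Iu+o_p(1).
\]
\end{Lemma}

\begin{Lemma}\label{Ldec}
Under A6 and A7, with high probability $\widehat S_k=S_k^*$ for all $k$.
\end{Lemma}

\begin{Lemma}\label{Lbayes}
Let $\Psi$ be a random contrast on $\overline\Theta_i$, let $\vartheta_0\in\Theta_i$, and let $r\to0$. Suppose that
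\[
\Psi(\vartheta_0+ru)-\Psi(\vartheta_0)=u^\top\mathcal L(u)-\tfrac12\mathcal Q(u)
\]
for all admissible $u$. Suppose that $\sup_u|\mathcal L(u)|=O_p(1)$ and that, with high probability, $\mathcal Q(u)\ge c_0|u|^2$ for all $u$. Suppose also that $\mathcal L(u)=\mathcal L_0+o_p(1)$ and $\mathcal Q(u)=u^\top I_*u+o_p(1)$ uniformly on bounded sets, for a fixed positive definite $I_*$. Then the posterior mean satisfies $r^{-1}(\widehat\vartheta-\vartheta_0)=I_*^{-1}\mathcal L_0+o_p(1)$.
\end{Lemma}

For Theorem \ref{T3}, let $F$ be fixed and put $\psi(u)=\int(1-\cos uz)F(dz)$. Choose $u_0\in(0,1)$ such that $\psi(u)\ge m_2u^2/4$ for $|u|\le u_0$.

\begin{Lemma}\label{Lfour}
Suppose A4. Let $\lambda'$ be as in Lemma \ref{Lgauss}(2), define $\kappa',\omega'$ from it, and let $\nu>0$. If
\begin{equation}\label{crit}
\kappa'\psi(u)\ge n^\nu\qquad\text{for all }u\in[u_0,\ n^\nu/\omega']
\end{equation}
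holds along a subsequence of $n$, then $\mathcal D_n\to0$ along that subsequence.
\end{Lemma}

\section{Proofs}
\subsection{Notation and preliminary facts}
Consider two Markov chains with the same starting point and kernels $\Pi_k,\Pi_k'$. Let $\pi'$ be the probability that the second chain leaves a set $\mathcal U$. The total variation distance between their laws is at most
\begin{equation}\label{chain}
\pi'+\min\Big\{\sum_k\sup_{\mathcal U}\|\Pi_k-\Pi_k'\|,\ \Big(\sum_k\sup_{\mathcal U}d_H(\Pi_k,\Pi_k')^2\Big)^{1/2}\Big\}.
\end{equation}
Indeed, replacing $\Pi_k'$ by $\Pi_k$ outside $\mathcal U$ costs at most $\pi'$. One then couples step by step, or multiplies the Hellinger affinities.

By Rosenthal's inequality, the centred $p$th moments of $N_k,S_k,Q_k$ are $O(\kappa^{p/2})$. Hence for every $\nu>0$, with high probability,
\begin{equation}\label{conc}
\max_k\big(|N_k-\kappa|+|S_k-\E S_k|+|Q_k-\kappa m_2|\big)\le n^\nu\sqrt\kappa .
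\end{equation}
For small $\nu$, A3 then gives $Q_k/(\kappa m_2)\to1$ uniformly in $k$, and $\eps\sum_i|V_{k,i}|\le\eps(N_k+Q_k)\le h$. Use this in \eqref{sde}, with $\eps=o(h)$ and Gronwall's inequality. For $\mu=\mu_0$, uniformly in $\sigma$, we obtain
\begin{equation}\label{path}
\max_k|X_{t_k}-x_{t_k}|=o_p(1),\qquad \max_k|X_{t_k}-X_{t_{k-1}}|\le Ch\ \text{ with high probability.}
\end{equation}
By Lemma \ref{Lgauss} the same holds in the Gaussian models. Lemma \ref{Lflow} then gives, with high probability and for all $k$ and $\mu$,
\begin{equation}\label{shift}
s_k(\mu)-s_k(\mu_0)=-\frac h\eps\{\dot A_k(\mu)+O(h)\}^\top(\mu-\mu_0),
\end{equation}
where $\dot A_k(\mu)=\int_0^1\partial_\mu A_k(\mu_0+t(\mu-\mu_0))\,dt$. We define $\dot B_k(\sigma)$ in the same way from $\partial_\sigma B_k^2$. Note that
\[
\frac{h\,r_2}{\eps\,\omega}=n^{-1/2},\qquad \sqrt n\,r_2\lesssim\eps\sqrt\lambda\to0 .
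\]

Put
\[
\tilde v_k(\theta)=\frac{B_k(\sigma)^2+Q_kG_k(\mu)^2/(12n)}{1+q},\qquad
v_k(\sigma)=\frac{B_k(\sigma)^2+qG_k(\mu_0)^2}{1+q},
\]
and $e_k=\{s_k(\mu_0)-S_k\}/\omega$. Under $\widetilde P_{\theta_0}$ we have $e_k=\tilde v_k(\theta_0)^{1/2}Z_k$. Thus $e_k$ and $e_k^2-v_k(\sigma_0)$ are martingale differences, with bounded moments of all orders, for the filtration generated by $(Z_j,V_{j,\cdot})_{j\le k}$. Let $\mathsf m_k$ be either of them. If $f_k(\theta)$ is predictable and uniformly bounded together with its first two derivatives, then
\begin{equation}\label{mart}
\theta\mapsto n^{-1/2}\sum_k\mathsf m_kf_k(\theta)\quad\text{has supremum and Lipschitz constant }O_p(1).
\end{equation}
This follows from Burkholder's inequality and the embedding of $W^{1,p}$ in the continuous functions for large $p$.

Under A4, let $\mathcal U$ be a neighbourhood of $\{x_t:t\in[0,1]\}$ on which $|G(\cdot,\mu_0)|\ge c_0$. Under A5, both $\tilde v_k(\theta_0)$ and $v_k(\sigma_0)$ equal $v(x_{t_{k-1}})+o_p(1)$ uniformly in $k$. Also $v_k(\sigma)\ge c_0$ if $w<1$, and if $w=1$ and $X_{t_{k-1}}\in\mathcal U$. When $w=1$ we set weights involving $1/v_k$ to zero outside $\mathcal U$. They remain predictable, and with high probability nothing changes.

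\subsection{Proof of the main theorems}
\begin{proof}[Proof of Theorem \ref{T1}]
(i) The H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{VW} states that an expansion as in Lemma \ref{Llan}, with positive definite information, implies \eqref{lam}. This gives both assertions for $\widetilde P$. Since $L$ is bounded, Lemma \ref{Lgauss}(1) transfers them to $P$.

(ii) Apply Lemma \ref{Lgauss}(2) with $\lambda'=\min(\lambda,n^{11/4})$, and let $q'$ be the corresponding value of $q$. The enlarged data determine the original $\mathbf V$ up to a random ordering, so it suffices to compare the two Gaussian models. Condition on $J''$ and on sizes of $J'$ satisfying \eqref{conc}. From a state in $\mathcal U$, the two laws of $s_k(\mu_0)$ are normal with equal means. Their variance ratio is $1+O(|\sigma-\sigma_0|/(1+q'))$. By \eqref{chain} and \eqref{path}, the distance is at most
\[
C|\sigma-\sigma_0|\frac{\sqrt n}{1+q'}+o(1)\le C'|\sigma-\sigma_0|\Big(\frac{n^{5/2}}\lambda+n^{-1/4}\Big)+o(1).
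\]
If $\lambda/n^2\to\infty$ along a subsequence, the laws at $\sigma_0$ and $\sigma_0+u/\sqrt n$ merge along it for every $u$. This excludes the uniform rate $\sqrt n$. If $\lambda\gtrsim n^{5/2}$ along a subsequence, the distance is eventually below $1/2$ along it for every fixed $\sigma$ close to $\sigma_0$. This excludes consistency at both points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By Lemmas \ref{Lgauss} and \ref{Ldec}, we may work under $\widetilde P_{\theta_0}$ and assume $\widehat S_k=S_k^*$. Put $\zeta_k=(S_k-S_k^*)/\omega$, so that $\sum_k\zeta_k^2=o_p(1)$ by A7. For $\mu=\mu_0+r_2u$, \eqref{shift} gives
\begin{equation}\label{res}
\frac{Y_k(\mu)}{\sqrt{1+q}}=e_k+\zeta_k-n^{-1/2}\{\dot A_k(\mu)+O(h)\}^\top u .
\end{equation}
Let $p_k$ be random weights in a fixed compact subset of $(0,\infty)$. Expand the square and apply the Cauchy--Schwarz inequality. The contrast $-\frac12\sum_kp_kY_k(\mu)^2/(1+q)$ then has the form in Lemma \ref{Lbayes} with, uniformly in $u$,
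\begin{equation}\label{LQ}
\mathcal L(u)=\frac1{\sqrt n}\sum_kp_ke_k\dot A_k(\mu)+o_p(1),\qquad
\mathcal Q(u)=\frac1n\sum_kp_k\{\dot A_k(\mu)^\top u\}^2+O(h|u|^2).
\end{equation}
By A6 with $m=0$ and \eqref{path}, $\mathcal Q(u)\ge c_0|u|^2$ for all $u$ with high probability.

\emph{The initial estimator.} Here $p_k=(1+q)/(1+\widehat q)$ does not depend on $k$ and tends to one. By \eqref{mart} and \eqref{path}, Lemma \ref{Lbayes} applies with $I_*=\int_0^1\{\partial_\mu A(x_t,\mu_0)\}^{\otimes2}dt$. Hence $\widehat u=r_2^{-1}(\widehat\mu^{(0)}-\mu_0)=O_p(1)$. Put $\widehat v_k(\sigma)=\Sigma_k(\sigma)/(1+q)$. From \eqref{qhat} and $\sqrt n\,r_2\to0$,
\begin{equation}\label{vhat}
\sup_{k,\sigma}|\widehat v_k(\sigma)-v_k(\sigma)|=o_p(n^{-1/2}).
\end{equation}

\emph{The diffusion parameter.} Suppose $\lambda=o(n^{5/2})$, that is, $r_1\to0$. Let $\widehat e_k=Y_k(\widehat\mu^{(0)})/\sqrt{1+q}$. For $\sigma=\sigma_0+r_1u$ we have $\widehat v_k(\sigma)-\widehat v_k(\sigma_0)=n^{-1/2}\dot B_k(\sigma)^\top u$. Therefore $\Psi^{(1)}(\cdot,\widehat\mu^{(0)})$ has the form in Lemma \ref{Lbayes} with
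\begin{align*}
\mathcal L(u)&=\frac1{\sqrt n}\sum_k\{\widehat e_k^{\,2}-\widehat v_k(\sigma_0)\}\frac{\dot B_k(\sigma)}{2\widehat v_k(\sigma)\widehat v_k(\sigma_0)},\\
\mathcal Q(u)&=\sum_k\Big\{\frac{\widehat v_k(\sigma_0)}{\widehat v_k(\sigma)}-1-\log\frac{\widehat v_k(\sigma_0)}{\widehat v_k(\sigma)}\Big\}.
\end{align*}
The ratios lie in a compact subset of $(0,\infty)$. So A6 gives $\mathcal Q(u)\gtrsim n^{-1}\sum_k\{\dot B_k(\sigma)^\top u\}^2\gtrsim|u|^2$ with high probability. Taylor's formula gives $\mathcal Q(u)=u^\top I_1u+o_p(1)$ on bounded sets.

By \eqref{vhat}, replacing $\widehat v_k$ by $v_k$ changes $\mathcal L$ by $o_p(1)$ uniformly. By \eqref{res},
\[
\widehat e_k=e_k+\zeta_k'-n^{-1/2}\partial_\mu A_k(\mu_0)^\top\widehat u,\qquad \sum_k\zeta_k'^2=o_p(1).
\]
Replacing $\widehat e_k^{\,2}$ by $e_k^2$ also costs $o_p(1)$ uniformly. Indeed, $\sum_k(\widehat e_k-e_k)^2=O_p(1)$, the cross term with $\zeta_k'$ is $o_p(1)$ by Cauchy--Schwarz, and the cross term with $\widehat u$ is $O_p(n^{-1/2})$ by \eqref{mart}. Now \eqref{mart} gives $\sup|\mathcal L|=O_p(1)$ and, on bounded sets,
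\[
\mathcal L(u)=\frac1{\sqrt n}\sum_k\{e_k^2-v_k(\sigma_0)\}\frac{\partial_\sigma B_k^2(\sigma_0)}{2v_k(\sigma_0)^2}+o_p(1)=\Delta_1+o_p(1).
\]
The last equality holds because the difference is a martingale whose predictable variation tends to zero in probability. Thus $r_1^{-1}(\widehat\sigma-\sigma_0)=I_1^{-1}\Delta_1+o_p(1)$.

\emph{The drift parameter.} We no longer assume $r_1\to0$. Take $p_k=1/\widehat v_k(\widehat\sigma)$ in \eqref{LQ}. By \eqref{vhat} we may replace it by $1/v_k(\widehat\sigma)$. We have $|\widehat\sigma-\sigma_0|/(1+q)=o_p(1)$. This follows from the previous step if $w<1$, and from boundedness of $\Theta_1$ if $w=1$. The $\sigma$-derivatives of $1/v_k$ are $O(1/(1+q))$. Hence \eqref{mart}, applied to $\dot A_k(\mu)/v_k(\sigma_0)$ and to $(1+q)\dot A_k(\mu)\{1/v_k(\sigma)-1/v_k(\sigma_0)\}$, gives $\sup|\mathcal L|=O_p(1)$. On bounded sets it gives
\[
\mathcal L(u)=\frac1{\sqrt n}\sum_k\frac{e_k\partial_\mu A_k(\mu_0)}{v_k(\sigma_0)}+o_p(1)=\Delta_2+o_p(1),
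\]
and $\mathcal Q(u)=u^\top I_2u+o_p(1)$ by \eqref{path}. So $r_2^{-1}(\widehat\mu-\mu_0)=I_2^{-1}\Delta_2+o_p(1)$.

These expansions give the limit laws. They also give the independence statement, since $\Delta$ is independent of $\mathbf V$. By Lemma \ref{Llan} and Le Cam's third lemma, the centred errors have the same limit under $\theta_0+Ru$ for every convergent sequence $u$ allowed in that lemma. Hence equality holds in \eqref{lam} and in its version for $\mu$ alone.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
We may assume $\delta<1/2$. We use Lemma \ref{Lfour} with $\nu=\delta/4$. Write $\langle y\rangle=\dist(y,\mathbb Z)$, so that $\psi(2\pi y)\ge8\int\langle yz\rangle^2F(dz)$.

(i) Take $\lambda'=n^{2+\delta}$. Then $n^\nu/\omega'\le\sqrt n$ for large $n$. Suppose that \eqref{crit} fails for all large $n$. Taking $n=2^j$, we find $y_j\in[u_0/2\pi,\,2^{j/2}]$ with
\[
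\int\langle y_jz\rangle^2F(dz)\le2^{-j(1+\delta/2)}.
\]
Then $\sum_j2^j\langle y_jz\rangle^2$ is $F$-integrable. Hence $\langle y_jz\rangle=o(2^{-j/2})$ for every $z$ in a set $E$ with $F(E)=1$.

We now use a determinant argument that goes back to Khintchine \cite{Kh}. Fix $z\in E\setminus\{0\}$ and let $z'\in E$. Let $k_j,k_j'$ be the integers nearest to $y_jz$ and $y_jz'$. Then $k_j=O(2^{j/2})$, $k_j\ne0$ for large $j$, and $d_j=k_jz'-k_j'z=o(2^{-j/2})$. Therefore
\[
z\,(k_jk_{j+1}'-k_{j+1}k_j')=k_{j+1}d_j-k_jd_{j+1}\to0 .
\]
The integer in parentheses vanishes for large $j$, so $k_j'/k_j$ is eventually constant. Its limit is $z'/z$, which is thus rational. Hence $F(z\mathbb Q)=1$, a contradiction. So \eqref{crit} holds along a subsequence.

(ii) The numbers $1,\xi,\dots,\xi^{\ell-1}$ form a basis of a real number field of degree $\ell$. Perron's theorem \cite[Chapter V]{Ca} states that then $\max_j\langle k\xi^j\rangle\ge c_0k^{-1/(\ell-1)}$ for all integers $k\ge1$. Let $y\ge u_0/2\pi$ and let $k$ be its nearest integer. If $k=0$, then $\langle y\rangle=y$. Otherwise use $\langle k\xi^j\rangle\le\langle y\xi^j\rangle+2\langle y\rangle$. In both cases we obtain $\psi(u)\gtrsim u^{-2/(\ell-1)}$ for $u\ge u_0$. Take $\lambda'=n^{\ell/(\ell-1)+\delta}$. Since $\omega'\ge n^{-1/2}$, we have $\kappa'\psi(u)\gtrsim n^{\delta-2\nu}=n^{2\nu}$ on the range in \eqref{crit}. So \eqref{crit} holds for all large $n$.
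\end{proof}

\subsection{Proof of Lemmas \ref{Lflow}--\ref{Lgauss}}
\begin{proof}[Proof of Lemma \ref{Lflow}]
Let $y$ solve $\dot y=\mathsf A(y,\mu)+T/h$ with $y_0=\Lambda(x)$, and put $\phi(T,\mu)=y_h$. With $\mathcal G_u=\exp\int_u^h\partial_y\mathsf A(y_t,\mu)\,dt$, variation of constants gives
\[
\partial_T\phi=\frac1h\int_0^h\mathcal G_u\,du,\qquad \partial_\mu\phi=\int_0^h\mathcal G_u\,\partial_\mu\mathsf A(y_u,\mu)\,du .
\]
The derivatives of $y_u$ in $T$ and $\mu$ are bounded. Hence $\mathcal G_u-1$, $\partial_T\mathcal G_u$ and $\partial_\mu\mathcal G_u$ are $O(h)$. It follows that $\partial_T\phi=e^{O(h)}$ and that $\partial_T^2\phi$ and $\partial_\mu\partial_T\phi$ are $O(h)$. So $\phi(T,\mu)=\Lambda(x')$ defines $T$, and implicit differentiation gives the first three estimates.

Finally, $-\partial_\mu T/h=\partial_\mu\phi/(h\,\partial_T\phi)$ is a weighted average of $\partial_\mu\mathsf A(y_u,\mu)$. A solution of a scalar autonomous equation is monotone, so $y_u$ lies between $\Lambda(x)$ and $\Lambda(x')$. This gives the fourth estimate.
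\end{proof}

\begin{proof}[Proof of Lemma \ref{Llind}]
First let $N=1$ and $\varsigma=1$, and let $U'\sim\mathcal N(0,\rho^2/3)$ be independent of $Z$. Let $\varphi,p,p'$ be the densities of $Z$, $Z+U_1$ and $Z+U'$. We have $p'\ge\varphi/2$, and the first three moments of $U_1$ and $U'$ agree. The Hermite expansion gives
\[
d_H^2\le\int\frac{(p-p')^2}{p'}\le2\sum_{m\ge4}\frac{(\E U_1^m-\E U'^m)^2}{m!}\le C\rho^8,
\]
because $|\E U_1^m|\le\rho^m$ and $(\E U'^m)^2\le m!\,(\rho^2/3)^m$. By scaling, $d_H\le C\rho^4/\varsigma^4$ for general $\varsigma$.

Now replace the $U_i$ by normal variables one at a time, as in Lindeberg's method. Before the $i$th replacement the Gaussian part has variance $\varsigma_{i-1}^2$, where $\varsigma_i^2=\varsigma^2+\sum_{j\le i}\rho_j^2/3$. Convolution does not increase $d_H$, and $\varsigma_i^2\le2\varsigma_{i-1}^2$. The total distance is therefore at most
\[
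C\sum_i\frac{\rho_i^4}{\varsigma_{i-1}^4}\le6C\rho^2\sum_i\Big(\frac1{\varsigma_{i-1}^2}-\frac1{\varsigma_i^2}\Big)\le\frac{6C\rho^2}{\varsigma^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lgauss}]
(1) The array $\mathbf V$ has the same law in both models, and given $\mathbf V$ both are Markov chains. By \eqref{conc}, A2 and $\lambda=o(n^3)$, it suffices to consider arrays with
\[
\eps\sum_i|V_{k,i}|\le h,\qquad Q_k\le C\kappa,\qquad |V_{k,i}|\le n^{1/8}\qquad\text{for all }k,i.
\]
We study one step, on $[0,h]$, from an arbitrary state $x$. We drop $k$ and $\theta$ from the notation, write $\tau_i$ for the jump times, and compare the laws of $s=T(x,X_h)/\eps$.

\emph{Step 1: the Brownian part.} Condition also on the $\tau_i$. Let $z$ solve \eqref{sde} without the Wiener term, so that $|z_u-x|\le Ch$. The measure $du+\eps\sum_i|V_i|\delta_{\tau_i}$ has mass at most $2h$. Subtracting the equations for $X$ and $z$ thus gives, for each $p$,
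\[
\sup_u\|X_u-z_u\|_{L^p}\lesssim\eps\sqrt h,\qquad |\E(X_h-z_h)|\lesssim\eps h^{3/2}.
\]
With $s^0=T(x,z_h)/\eps$, Lemma \ref{Lflow} and Taylor's formula give
\begin{equation}\label{mean}
|\E s-s^0|\lesssim h^{3/2}+\eps h .
\end{equation}
The Malliavin derivative of $s$ with respect to $W$ is $D_us=\partial_{x'}T(x,X_h)\,b(X_u)\,\mathcal E_u(X)\,M_u$, where
\[
\mathcal E_u(X)=e^{\int_u^ha'(X_t)dt}\prod_{\tau_i>u}\{1+\eps V_ic'(X_{\tau_i-})\},\qquad
M_u=e^{\eps\int_u^hb'(X_t)dW_t-\frac{\eps^2}2\int_u^hb'(X_t)^2dt}.
\]
Put $H_u=\partial_{x'}T(x,z_h)\,b(z_u)\,\mathcal E_u(z)$. This function is deterministic and equals $B(x)(1+O(h))$. Comparing factor by factor, we find $\|D_us-H_u\|_{L^2}\lesssim\eps\sqrt h$.

Let $\varsigma^2=\int_0^hH_u^2du$ and $Z=\varsigma^{-1}\int_0^hH_udW_u$, and write $U=(s-\E s)/\varsigma=Z+\mathcal R$. By the Gaussian Poincar\'e inequality,
\[
\E\mathcal R^2\le\E\int_0^h(D_u\mathcal R)^2du\lesssim\eps^2h .
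\]
We now use the Malliavin--Stein argument \cite{NP}. For continuous $\varphi:\R\to[0,1]$, the equation $f'(y)-yf(y)=\varphi(y)-\E\varphi(Z)$ has a $C^1$ solution with $|f|,|f'|\le2$. Integrating $\E[Zf(U)]$ by parts gives
\[
|\E\varphi(U)-\E\varphi(Z)|=\Big|\E\Big[f'(U)\,\varsigma^{-1}\!\int_0^hH_uD_u\mathcal R\,du+\mathcal Rf(U)\Big]\Big|\lesssim\eps\sqrt h .
\]
Let $\Pi^{(1)}$ be the mixture of $\mathcal N(\E s,\varsigma^2)$ over the $\tau_i$. The true kernel is within $C\eps\sqrt h$ of $\Pi^{(1)}$ in total variation. Over $n$ steps this costs $C\eps\sqrt n\to0$.

\emph{Step 2: the jump times.} Let $y$ solve $\dot y=\mathsf A(y)+\eps S/h$ with $y_0=\Lambda(x)$. Put
\[
d_u=\Lambda(z_u)-y_u,\qquad \beta_u=\sum_iV_i(\mathbf 1_{\{\tau_i\le u\}}-u/h),\qquad \beta^*=\sup_u|\beta_u| .
\]
The $i$th jump of $\Lambda(z)$ is $\eps V_i+O(\eps^2V_i^2)$. Both $\Lambda(z)$ and $y$ stay within $Ch$ of $\Lambda(x)$, and $\partial_y\mathsf A(\Lambda(x))=G(x)$. Hence
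\[
d_u=\int_0^u\{G(x)+O(h)\}\,d_t\,dt+\eps\beta_u+O(\eps^2Q).
\]
This first gives $d_u=\eps\beta_u+O(\eps h\beta^*+\eps^2Q)$. Substituting back and using $\beta_h=0$, we get $d_h=\eps G(x)\int_0^h\beta_udu+O(\eps h^2\beta^*+\eps^2Q)$. By Lemma \ref{Lflow}, $\eps(s^0-S)=(1+O(h))d_h$. Therefore
\begin{equation}\label{timing}
s^0=S+G(x)\sum_iV_i\Big(\frac h2-\tau_i\Big)+O(h^2\beta^*+\eps Q).
\end{equation}
When the $\tau_i$ are uniform, $\beta_u/(1-u/h)$ is a martingale. Doob's inequality on $[0,h/2]$ and time reversal give $\E\beta^{*2}\lesssim Q$.

Let $\Pi^{(2)}$ be the mixture of $\mathcal N\big(S+G(x)\sum_iV_i(h/2-\tau_i),\,hB(x)^2\big)$ over the $\tau_i$. By \eqref{mean}, \eqref{timing}, $\varsigma^2=hB(x)^2(1+O(h))$ and convexity of $d_H^2$,
\[
n\,d_H(\Pi^{(1)},\Pi^{(2)})^2\lesssim n\Big(h^2+\frac{h^3+\eps^2h^2+h^4\kappa+\eps^2\kappa^2}{h}\Big)\lesssim\frac1n+\frac\lambda{n^3}+(\eps\lambda)^2\to0 .
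\]

\emph{Step 3: normal approximation.} Apply Lemma \ref{Llind} with $\rho_i=|G(x)V_i|h/2$ and Gaussian variance $hB(x)^2$. Since $\sum_i\rho_i^2/3=hQG(x)^2/(12n)$, the resulting normal law is the kernel $\Pi^{(3)}$ of \eqref{gauss}. Moreover $n\,d_H(\Pi^{(2)},\Pi^{(3)})^2\lesssim n(hn^{1/4})^2\to0$. Applying \eqref{chain} with $\mathcal U=\R$ to each of the three steps proves (1).

(2) Condition on $J''$. The added term in \eqref{flow} does not depend on $T$. So the formula for $\partial_T\phi$ and the first two estimates of Lemma \ref{Lflow} are unchanged, and only these were used above. Let $Q^{\rm all}$ be the sum of squares of all jumps of $J$ in the interval. By \eqref{conc} we may assume $Q^{\rm all}\le C\kappa$ and $\eps\sum|V_i|\le h$, the sum running over all jumps of $J$. For $J'$ we may assume $Q\le C\kappa'$ and $|V_i|\le n^{1/8}$.

Step 1 is unchanged. In Step 2, $y$ also receives the jumps $\eps\,dJ''$, which cancel in $d$. Thus $\beta$ involves only $J'$, and $\eps^2Q$ becomes $\eps^2Q^{\rm all}$. The final bound of that step becomes $n^{-1}+\lambda'/n^3+(\eps\lambda)^2\to0$. Step 3 involves only $J'$.
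\end{proof}

\subsection{Proof of Lemmas \ref{Llan}--\ref{Lfour}}
\begin{proof}[Proof of Lemma \ref{Llan}]
Lindeberg's central limit theorem gives $\Delta\ind\mathcal N(0,I)$. Up to a term free of $\theta$, the log-likelihood of \eqref{gauss} is
\[
\sum_k\Big\{-\frac{(s_k(\mu)-S_k)^2}{2\omega^2\tilde v_k(\theta)}-\frac12\log\tilde v_k(\theta)+\log\partial_{x'}T(X_{t_{k-1}},X_{t_k},\mu)\Big\}.
\]
Let $\theta=\theta_0+Ru$. By Lemma \ref{Lflow}, the last terms contribute $O(r_2)$ to the log-likelihood ratio. Put
\[
\mathfrak a_k=\frac{\dot A_k(\mu)^\top u_2}{\sqrt{n\,\tilde v_k(\theta_0)}},\qquad \mathfrak b_k=\frac{\tilde v_k(\theta)}{\tilde v_k(\theta_0)}-1 .
\]
These are functions of $\mathbf V,Z_1,\dots,Z_{k-1}$. By \eqref{shift}, $(s_k(\mu)-S_k)/\omega=\tilde v_k(\theta_0)^{1/2}(Z_k-\mathfrak a_k)+O(n^{-3/2})$. The dependence of $\tilde v_k$ on $\mu$ contributes $O(r_2)=o(n^{-1/2})$ to $\mathfrak b_k$. Hence, uniformly in $k$,
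\[
\sqrt n\,\mathfrak a_k=\frac{u_2^\top\partial_\mu A(x_{t_{k-1}},\mu_0)}{v(x_{t_{k-1}})^{1/2}}+o_p(1),\qquad
\sqrt n\,\mathfrak b_k=\frac{u_1^\top\partial_\sigma B^2(x_{t_{k-1}},\sigma_0)}{v(x_{t_{k-1}})}+o_p(1).
\]
By Taylor's formula, the log-likelihood ratio equals
\[
\sum_k\Big\{\mathfrak a_k(1-\mathfrak b_k)Z_k+\frac{\mathfrak b_k(1-\mathfrak b_k)}2(Z_k^2-1)\Big\}-\sum_k\Big(\frac{\mathfrak a_k^2}2+\frac{\mathfrak b_k^2}4\Big)+o_p(1).
\]
The first sum differs from $u^\top\Delta$ by a martingale transform with predictable variation $o_p(1)$. The second sum is $\frac12u^\top Iu+o_p(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Ldec}]
Work under $\widetilde P_{\theta_0}$. All statements below hold with high probability. By \eqref{gauss}, \eqref{conc} and A7,
\[
\max_k|s_k(\mu_0)-S_k^*|+\max_k|s_k(\mu_0)-S_k|\lesssim\omega\sqrt{\log n}=o(\eta).
\]
Since $\sqrt\kappa\lesssim n\omega$, \eqref{conc} with $\nu<\delta_1$ gives $\max_{j,k}|S_j-S_k|=o(n\eta)$. Hence $\mu_0\in\mathcal M$.

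Take any $\mu\in\mathcal M$. Put $d_k=s_k(\mu)-s_k(\mu_0)$ and $\mathsf d=h|\mu-\mu_0|/\eps$. By \eqref{shift}, \eqref{path} and A6,
\begin{equation}\label{osc}
\max_k|d_k|\lesssim\mathsf d,\qquad \max_k|d_{k+1}-d_k|\lesssim h\,\mathsf d,\qquad \max_{j,k}|d_j-d_k|\gtrsim\mathsf d .
\end{equation}
The last inequality is where the constant $m$ in A6 is used.

The second condition defining $\mathcal M$ gives $|d_j-d_k|\le2n\eta$. By \eqref{osc}, $\mathsf d\lesssim n\eta$, and then $|d_{k+1}-d_k|\lesssim\eta$. The first condition places each $d_k$ within $2\eta$ of a point of $\Gamma-\Gamma$. Since $\eta=o(\gamma)$, this point is the same for $k$ and $k+1$, and hence for all $k$. Thus $|d_j-d_k|\le4\eta$. Using \eqref{osc} again, we get $\max_k|d_k|\lesssim\eta$. Therefore $|s_k(\mu)-S_k^*|<\gamma/2$. Distinct points of $\Gamma$ are at distance at least $\gamma$, so $S_k^*$ is the point of $\Gamma$ nearest to $s_k(\mu)$.
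\end{proof}

\begin{proof}[Proof of Lemma \ref{Lbayes}]
This is the classical argument of Ibragimov and Has'minskii \cite{IH}. The normalized error is the mean of the density proportional to $\exp\{u^\top\mathcal L(u)-\mathcal Q(u)/2\}\,\pi(\vartheta_0+ru)$. Outside an event of arbitrarily small probability, this function is at most $C\exp(M|u|-c_0|u|^2/2)$ for a fixed $M$. The tails of the numerator and the denominator are then uniformly small. On bounded sets the function differs by $o_p(1)$ from $\pi(\vartheta_0)\exp(u^\top\mathcal L_0-u^\top I_*u/2)$. The integral of the latter is bounded away from zero, and its normalized mean is $I_*^{-1}\mathcal L_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lfour}]
Use the Gaussian model of Lemma \ref{Lgauss}(2), discard the sizes of $J'$, and drop the primes on $\kappa'$ and $\omega'$. Given $J''$, the data form a Markov chain. From a state $x\in\mathcal U$, the variable $s_k(\mu_0)$ has a density $p_\sigma$ with characteristic function
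\[
\widehat p_\sigma(u)=\exp\Big\{-\frac{hB(x,\sigma)^2u^2}2+\kappa\int\big(e^{iuz-G(x,\mu_0)^2h^2u^2z^2/24}-1\big)F(dz)\Big\}.
\]
For $t\ge0$ we have $1-e^{-t}\cos y\ge\max\{1-e^{-t},(1-\cos y)/2\}$. Hence
\[
|\widehat p_\sigma(u)-\widehat p_{\sigma_0}(u)|\lesssim hu^2e^{-c_0hu^2}\exp\big[-c_0\{\kappa\psi(u)+hu^2+\kappa\min(h^2u^2,1)\}\big].
\]
We bound the expression in braces on three ranges. For $|u|\le u_0$ it is at least $\kappa m_2u^2/4$. For $u_0\le|u|\le n^\nu/\omega$ it is at least $n^\nu$, by \eqref{crit}. For larger $|u|$ it is $\gtrsim\min(n^{2\nu},\kappa)$, because $\omega^2\asymp h+\kappa h^2$. As $n^{\delta'}\le\kappa\le n^2$, Plancherel's identity gives $\|p_\sigma-p_{\sigma_0}\|_{L^2}\lesssim h\kappa^{-5/4}$.

On the interval of radius $\kappa$ around $\E S_k$, the $L^1$ distance is therefore $O(h\kappa^{-3/4})$. Both laws have centred $p$th moments $O(\kappa^{p/2})$. So they give mass $O(\kappa^{-p/2})=o(h)$ to the complement, for large $p$. The kernels are thus within $o(1/n)$ in total variation, uniformly in $\sigma$ and $x\in\mathcal U$. The lemma follows from \eqref{chain} and \eqref{path}.
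\end{proof}

\end{document}
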